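\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Sph}{\mathbb S}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Identification of Analytic Nonlinear Systems:\\
A Moment-Free Proof of Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linearly parameterized nonlinear systems driven by
i.i.d.\ inputs. Musavi, Guo, Dullerud and Li showed that real-analytic
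features satisfy the block-martingale small-ball (BMSB) condition, and
deduced convergence rates for least-squares estimation (LSE) and
set-membership estimation (SME). Their proofs of 2024 and 2026 bound
conditional moments uniformly and apply the Paley--Zygmund inequality.
We prove the same theorem in two short steps, with no moments and no
probabilistic inequality: we find one point of the noise support at which
a given combination of features is nonzero, and then take a finite
subcover. The argument also applies to continuous feedback policies and to
some purely atomic noises. Lastly, we derive the LSE and SME bounds
directly, each by one covering argument.
\end{abstract}

\section{Introduction}

Linear systems can be learned from a single trajectory without any input
design: i.i.d.\ noise excites every direction, and least squares converges
at the rate $1/\sqrt T$ \citep{simchowitz2018}. For the nonlinear model
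\[
x_{t+1}=\theta_*\phi(x_t,u_t)+w_t,
\]
with known features $\phi$ and unknown $\theta_*$, the situation depends on
the features. Random inputs suffice for bilinear systems
\citep{sattar2022}, but can fail for piecewise-affine ones
\citep{mania2022}.

\citet{musavi2024} proved that, under local stability and bounded
semi-continuous noise, random inputs suffice for all real-analytic
features. Their main theorem is a small-ball estimate, the BMSB condition.
It says that, whatever the past, each unit combination of the features has
magnitude at least $s_\phi$ at the next step with probability at least
$p_\phi$. They obtain it from the Paley--Zygmund inequality, which turns
moment bounds into values of these constants. However, the theorem asserts
only that the constants exist. This suggests that the moments can be left
out.

\paragraph{Contributions.}
Our main contribution is a proof of the BMSB theorem, under the original
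assumptions, that uses only the \emph{support} of the noise. If a
combination of features is nonzero at one point of the support, then it
stays away from zero on a neighborhood of that point, and that neighborhood
has positive probability. The same neighborhood serves for all nearby
states and directions, so finitely many neighborhoods serve for all of
them.

This removes three ingredients of the earlier proofs: the Paley--Zygmund
inequality, the uniform lower bound on second moments, and the uniform
control of fourth moments. We still use the fact that a nonzero analytic
function has a null zero set, but we prove it in place from the isolation
of zeros in one variable. The complete argument is
Appendix~\ref{app:A}. It requires no separate treatment of analytic
feedback, and it extends to continuous feedback.

The original LSE and SME bounds follow from the BMSB condition through
general theorems of \citet{simchowitz2018} and \citet{li2024}. We replace
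both citations with short direct proofs, so that the whole path from the
assumptions to these bounds is contained in this paper.

\paragraph{Related work.}
The closest work is \citet{musavi2024} and its extended version
\citep{musavi2026}. Section IV-A of the latter gives a new proof of the
BMSB theorem in five steps. It again applies Paley--Zygmund, and bounds
from below a conditional second moment and a ratio of second and fourth
moments.\footnote{Our comparison with the extended version concerns its
Section III and the plan of proof set out at the start of its Section IV-A.
We make no comparison with its SME results.} We know of no other proof.
From these authors we retain the central insight that semi-continuous noise
cannot be confined to the zero set of an analytic function, as well as the
use of a compact set of states and directions.

The zero-set property is classical. \citet{mityagin2015} gives a short
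proof by the implicit function theorem; the proof along lines used here is
folklore. For a fixed design, \citet[Proposition 11]{palombo2026} note that
independent analytic functions are excited on any set that lies in no
proper analytic zero set. The uniform estimate \eqref{eq:static} below is
an instance of the regional excitation condition of \citet{siriya2024},
who give a criterion for it in terms of means and variances.

The tools in our estimation proofs are not new. For LSE we use nets, a
Chernoff bound and an exponential supermartingale, as in
\citet{simchowitz2018}, who build on the small-ball method of
\citet{mendelson2014}. For SME we use the idea, found in \citet{li2024},
that a wrong parameter is eliminated when an excited regressor meets a
nearly extreme disturbance.

\paragraph{Notation.}
We write $\Sph^{n-1}$ for the unit sphere of $\R^n$ and $\lambda^n$ for
Lebesgue measure; a null set is a set of Lebesgue measure zero. For
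matrices, $\|\cdot\|_2$ is the operator norm, and $\diam$ is taken in the
Frobenius norm $\|\cdot\|_F$. The support $\supp\mu$ of a probability
measure on $\R^n$ consists of the points whose open neighborhoods all have
positive probability. It is closed and has probability one.

\section{Problem Formulation and Preliminaries}

We consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=\theta_*\phi(x_t,u_t)+w_t,\qquad x_0=0,
\end{equation}
with $x_t,w_t\in\R^{n_x}$, $u_t\in\R^{n_u}$ and
$\theta_*\in\R^{n_x\times n_\phi}$. In open loop the input is a noise
$u_t=\eta_t$, and in closed loop it is $u_t=\pi(x_t)+\eta_t$. Throughout,
\[
y_t=\phi(x_t,u_t),\qquad
\F_t=\sigma(w_0,\dots,w_{t-1},x_0,\dots,x_t,\eta_0,\dots,\eta_t).
\]
The LSE $\hat\theta_T$ is any minimizer of
$\sum_{t=0}^{T-1}\|x_{t+1}-\theta y_t\|_2^2$.

\subsection{Assumptions}

The assumptions are those of \citet{musavi2024}. We list explicitly the
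linear independence of the features and the independence of the two noise
sequences, both of which that paper uses.

\begin{assumption}[Analytic features]\label{as:1}
The components of $\phi$ are real-analytic and linearly independent
functions on $\R^{n_x+n_u}$.
\end{assumption}

\begin{definition}[Semi-continuity]
A distribution on $\R^n$ is semi-continuous if it gives every null set
probability less than one.
\end{definition}

\begin{assumption}[Disturbances]\label{as:2}
The $w_t$ are i.i.d.\ and semi-continuous, with mean zero, covariance at
least $\sigma_w^2I\succ0$, and $\|w_t\|_\infty\le w_{\max}$ almost surely.
\end{assumption}

\begin{assumption}[Input noise]\label{as:3}
The $\eta_t$ are i.i.d.\ and semi-continuous, with mean zero, positive
definite covariance, and $\|\eta_t\|_\infty\le u_{\max}$ almost surely. The
sequences $(\eta_t)$ and $(w_t)$ are independent.
\end{assumption}

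\begin{assumption}[Local input-to-state stability]\label{as:4}
There are $\rho_x>0$, $\rho\ge\max(w_{\max},u_{\max})$ and comparison
functions $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ such that
$\|x_t\|_2\le\beta(\|x_0\|_2,t)+\gamma(D)$ for all $t$, whenever
$\|x_0\|_2\le\rho_x$ and $D=\sup_t\|(w_t,\eta_t)\|_\infty\le\rho$.
\end{assumption}

We use Assumption~\ref{as:4} only to know that the states remain almost
surely in a fixed ball. By continuity, there is then a constant $b_\phi$
with $\|y_t\|_2\le b_\phi$ almost surely for all $t$. We also put
$\bar b_\phi=\sup_t\E\|y_t\|_2^2$.

\section{Main Results}

We begin with the excitation theorem and then turn to the two estimators.

\subsection{Probabilistic Persistent Excitation}

\begin{definition}[BMSB, \citealp{simchowitz2018}]
An adapted process $(y_t)$ is $(k,\Gamma,p)$-BMSB if, for each unit vector
$v$ and each $t$, almost surely
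$\frac1k\sum_{i=1}^k
\Prob\big(|v\tp y_{t+i}|\ge\sqrt{v\tp\Gamma v}\mid\F_t\big)\ge p$.
\end{definition}

The following is Theorem 1 of both \citet{musavi2024} and
\citet{musavi2026}.

\begin{theorem}[BMSB in open loop]\label{th:bmsb}
Let $u_t=\eta_t$ and let Assumptions~\ref{as:1}--\ref{as:4} hold. There are
$s_\phi>0$ and $p_\phi\in(0,1)$ such that, for all $t\ge0$ and
$v\in\Sph^{n_\phi-1}$,
\begin{equation}\label{eq:sb}
\Prob\big(|v\tp y_{t+1}|\ge s_\phi\mid\F_t\big)\ge p_\phi
\quad\text{almost surely}.
\end{equation}
That is, $(y_t)$ is $(1,s_\phi^2I_{n_\phi},p_\phi)$-BMSB.
\end{theorem}

\noindent\textit{Proof Sketch.}
Given the past, $y_{t+1}=\phi(a+\xi)$, where $a$ is known and bounded and
$\xi$ is fresh noise. The zeros of $\xi\mapsto v\tp\phi(a+\xi)$ form a null
set and the support of $\xi$ does not, so some point of the support is not
a zero. Continuity at this point gives constants that work near $(a,v)$,
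and a finite subcover gives constants that work everywhere.
Appendix~\ref{app:A} contains the full proof.

\begin{remark}[Atomic noise]
The proof does not use the means or covariances of the noises. It uses
semi-continuity only to see that their supports are not null. Hence it also
covers, for example, purely atomic noise that charges every rational point
of a cube.
\end{remark}

\subsection{Non-asymptotic Bounds for LSE}

Let $\kappa_w$ be a sub-Gaussian parameter of the disturbance, meaning that
$\E\exp(c\tp w_t)\le\exp(\kappa_w^2\|c\|_2^2/2)$ for all $c\in\R^{n_x}$.
By Hoeffding's lemma, $\kappa_w=\sqrt{n_x}\,w_{\max}$ is always admissible.

\begin{theorem}[LSE in open loop]\label{th:lse}
In the setting of Theorem~\ref{th:bmsb}, let $(s_\phi,p_\phi)$ be any
positive pair satisfying \eqref{eq:sb}. For $\delta\in(0,1)$ put
\[
G=\min\{\bar b_\phi/\delta,\ b_\phi^2\},\qquad
L=\log\frac1\delta+n_\phi\log\frac{10\,G}{p_\phi s_\phi^2}.
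\]
If $T\ge10L/p_\phi$, then with probability at least $1-3\delta$,
\[
\|\hat\theta_T-\theta_*\|_2\le
\frac{16\kappa_w}{\sqrt{p_\phi}}\sqrt{\frac{n_x+L}{Ts_\phi^2}}.
\]
\end{theorem}

See Appendix~\ref{app:B1} for the proof. The statement contains Theorem 2
of \citet{musavi2024}, which has $\bar b_\phi/\delta$ in place of $G$, and
Theorem 2 of \citet{musavi2026}, which has $b_\phi^2$. Both have
$90/p_\phi$ in place of $16/\sqrt{p_\phi}$ and require a larger
$T$.\footnote{The 2024 statement has $\sigma_w$ for $\kappa_w$, and its
proof treats $\sigma_w$ as a sub-Gaussian parameter; the 2026 statement has
$\kappa_w$. The formula with the covariance bound $\sigma_w\le\kappa_w$
also follows from ours, on reporting the smaller constant
$s_\phi\sigma_w/\kappa_w$ in Theorem~\ref{th:bmsb}.}

Those papers also treat real-analytic policies. Continuity is enough.

\begin{corollary}[Closed loop]\label{cor:cl}
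Let $u_t=\pi(x_t)+\eta_t$ with $\pi$ continuous. Suppose that
Assumptions~\ref{as:1}--\ref{as:3} hold and that the closed-loop system
satisfies Assumption~\ref{as:4}. Then the conclusions of
Theorems~\ref{th:bmsb} and~\ref{th:lse} hold.
\end{corollary}

See Appendix~\ref{app:B2} for the proof.

\subsection{Non-asymptotic Diameter Bounds for SME}

SME returns all parameters that are consistent with the disturbance bound:
\[
\Theta_T=\big\{\theta:\ \|x_{t+1}-\theta y_t\|_\infty\le w_{\max}
\text{ for }0\le t<T\big\}.
\]
As in \citet{musavi2024}, this bound is assumed to be tight.

\begin{assumption}[Tightness]\label{as:5}
For each $\ell>0$ there is $q_w(\ell)>0$ such that, for every coordinate
$j$, the events $\{w_t^j\le\ell-w_{\max}\}$ and
$\{w_t^j\ge w_{\max}-\ell\}$ each have probability at least $q_w(\ell)$.
\end{assumption}

\begin{theorem}[SME in open or closed loop]\label{th:sme}
In the setting of Theorem~\ref{th:bmsb} or Corollary~\ref{cor:cl}, let
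Assumption~\ref{as:5} hold. For $\delta>0$, $T\ge2$ and
$0<\ell\le s_\phi\delta/(4\sqrt{n_x})$,
\[
\Prob\big(\diam(\Theta_T)>\delta\big)\le
n_x\Big(1+\frac{4b_\phi}{s_\phi}\Big)^{n_\phi}
\big(1-p_\phi\,q_w(\ell)\big)^{\lfloor T/2\rfloor}.
\]
\end{theorem}

\begin{corollary}[The $1/T$ rate]\label{cor:sme}
Suppose also that $q_w(\ell)=c_w\ell$ for $0<\ell\le1/c_w$. For
$\epsilon\in(0,1)$ put
$H=\log(n_x/\epsilon)+n_\phi\log(1+4b_\phi/s_\phi)$. If $T\ge3H/p_\phi$,
then with probability at least $1-\epsilon$,
\[
\diam(\Theta_T)\le\frac{12\sqrt{n_x}\,H}{c_ws_\phi p_\phi T}.
\]
\end{corollary}

Appendix~\ref{app:C} proves both statements and checks that
Theorem~\ref{th:sme} implies Theorem 3 of \citet{musavi2024}.

\section{Concluding Remarks}

\textbf{Conclusion.}
The excitation theorem for analytic systems rests on two facts. No nonzero
combination of features vanishes on a translate of the noise support, and
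the states and directions range over a compact set. Analyticity is needed
only for the first, and moments are needed for neither.

\medskip\noindent\textbf{Limitations.}
Like the earlier proofs, ours gives no formula for $s_\phi$ or $p_\phi$ and
requires bounded trajectories. Some condition on the support is necessary:
inputs with values $\pm1$ cannot distinguish the features $u$ and $u^3$.

\medskip\noindent\textbf{Future Work.}
Our proof uses only finitely many points of the noise support. Bounding
their number for a given class of features would show how many input levels
an experiment needs.

\newpage
\appendix
\section*{Appendix}
\subsection*{Roadmap}
\begin{itemize}
\item Appendix~\ref{app:A} is the proof of the main theorem. It depends on
nothing in the other appendices.
\item Appendix~\ref{app:B} treats LSE and feedback policies.
\item Appendix~\ref{app:C} treats SME.
\end{itemize}

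\section{Proof of Theorem~\ref{th:bmsb}}\label{app:A}

\begin{proof}
Let $d=n_x+n_u$ and write
\[
y_{t+1}=\phi(a_t+\xi_t),\qquad
a_t=(\theta_*y_t,0),\qquad \xi_t=(w_t,\eta_{t+1}).
\]
The vector $a_t$ is $\F_t$-measurable and lies almost surely in a closed
ball $K\subset\R^d$ that does not depend on $t$. The vector $\xi_t$ is
independent of $\F_t$, and its law $\mu$ does not depend on $t$. The
supports of $w_t$ and $\eta_{t+1}$ have probability one, so by
semi-continuity neither is null. Hence their product, which is $\supp\mu$,
is not null.

\medskip\noindent\textbf{Step 1. One point of the support.}
Fix $(a,v)\in K\times\Sph^{n_\phi-1}$ and let $f(\xi)=v\tp\phi(a+\xi)$. By
linear independence, $f(c)\ne0$ for some $c\in\R^d$. On each line through
$c$, the function $f$ is a nonzero analytic function of one variable, so it
has at most countably many zeros there. In polar coordinates about $c$,
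\[
\lambda^d\{f=0\}=\int_{\Sph^{d-1}}\int_0^\infty
\mathbf 1\{f(c+r\omega)=0\}\,r^{d-1}\,dr\,d\omega=0.
\]
Therefore $f(\xi^\circ)\ne0$ for some $\xi^\circ\in\supp\mu$.

\medskip\noindent\textbf{Step 2. A finite subcover.}
Put $s=|f(\xi^\circ)|/2$. By continuity there are open sets $U\ni(a,v)$ and
$B\ni\xi^\circ$ such that
\[
|\tilde v\tp\phi(\tilde a+\xi)|\ge s
\qquad\text{for all }(\tilde a,\tilde v)\in U\text{ and }\xi\in B.
\]
Since $\xi^\circ$ is in the support, $\mu(B)>0$. Finitely many of these
sets, $U_1,\dots,U_N$, cover the compact set $K\times\Sph^{n_\phi-1}$. With
the corresponding $s_i$ and $B_i$, let $s_\phi=\min_is_i$ and
$p_\phi=\frac12\min_i\mu(B_i)$. Then
\begin{equation}\label{eq:static}
\mu\big\{\xi:\ |v\tp\phi(a+\xi)|\ge s_\phi\big\}\ge p_\phi
\qquad\text{for all }(a,v)\in K\times\Sph^{n_\phi-1},
\end{equation}
because the set on the left contains some $B_i$. By independence, the
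conditional probability in \eqref{eq:sb} is the left side of
\eqref{eq:static} at $a=a_t$.
\end{proof}

\section{Proofs for Theorem~\ref{th:lse} and
Corollary~\ref{cor:cl}}\label{app:B}

From now on we abbreviate $s=s_\phi$, $p=p_\phi$, $b=b_\phi$ and
$n=n_\phi$. We use the volume bound that, for every $\varepsilon>0$, the
sphere $\Sph^{k-1}$ contains an $\varepsilon$-net of at most
$(1+2/\varepsilon)^k$ points \citep[Corollary 4.2.13]{vershynin2018}.

\subsection{Proof of Theorem~\ref{th:lse}}\label{app:B1}

\begin{proof}
Let $V=\sum_{t=0}^{T-1}y_ty_t\tp$, $M=\sum_{t=0}^{T-1}w_ty_t\tp$ and
$\Delta=\hat\theta_T-\theta_*$. The normal equations read $\Delta V=M$. Put
\[
R=\frac{G}{ps^2},\qquad \alpha=\frac{ps^2T}{4},\qquad
J=2(n_x+L),\qquad \tau=\frac1{\kappa_w}\sqrt{\frac{2J}{\alpha}}.
\]
By \eqref{eq:sb}, $G\ge\E\|y_1\|_2^2\ge ps^2$. Thus $R\ge1$ and
$T\ge10\log10$. Take a $1/(4\sqrt R)$-net $\mathcal N$ of $\Sph^{n-1}$ and
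a $\frac12$-net $\mathcal M$ of $\Sph^{n_x-1}$ with
\[
|\mathcal N|\le(1+8\sqrt R)^n\le(10R)^n=\delta e^L,\qquad
|\mathcal M|\le5^{n_x}.
\]

\noindent\textbf{Step 1. Three events.}
Each of the following fails with probability at most $\delta$:
\begin{enumerate}
\item[(a)] $\tr V\le TG$;
\item[(b)] $v\tp Vv\ge\alpha$ for all $v\in\mathcal N$;
\item[(c)] $\tau\,c\tp Mv-\frac12\tau^2\kappa_w^2\,v\tp Vv\le J$ for all
$c\in\mathcal M$ and $v\in\mathcal N$.
\end{enumerate}
For (a), use $\tr V\le Tb^2$ if $G=b^2$, and Markov's inequality otherwise.

For (b), let $N_v$ count the times $1\le t<T$ with $|v\tp y_t|\ge s$, so
that $v\tp Vv\ge s^2N_v$. Successive conditioning with \eqref{eq:sb} gives
$\E e^{-N_v}\le(1-p(1-e^{-1}))^{T-1}\le e^{-p(T-1)/2}$. Hence
\[
\Prob(N_v\le pT/4)\le e^{-p(T-2)/4}\le e^{-pT/10}\le e^{-L},
\]
and we sum over $\mathcal N$.

For (c), recall that $y_t$ is $\F_t$-measurable, while $w_t$ is
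sub-Gaussian, independent of $\F_t$ and $\F_{t+1}$-measurable. By
successive conditioning, the exponential of the left side has mean at most
one. So (c) fails with probability at most
$5^{n_x}\delta e^{L}e^{-J}\le\delta$.

\medskip\noindent\textbf{Step 2. The error on these events.}
Let $r=\|\Delta\|_2$, and take unit singular vectors $g,h$ with
$g\tp\Delta=rh\tp$. Choose $v\in\mathcal N$ nearest to $h$. By (a) and (b),
\[
(h-v)\tp V(h-v)\le\frac{TG}{16R}=\frac\alpha4\le\frac14\,v\tp Vv,
\]
so $h\tp Vv\ge\frac12v\tp Vv$ by Cauchy--Schwarz. Choose $c\in\mathcal M$
with $c\tp Mv\ge\frac12\|Mv\|_2$. Then
\[
c\tp Mv\ge\tfrac12\,g\tp\Delta Vv=\tfrac r2\,h\tp Vv\ge\tfrac r4\,v\tp Vv.
\]
Insert this in (c), divide by $\tau\,v\tp Vv$, and use (b):
\[
\frac r4\le\frac{\tau\kappa_w^2}{2}+\frac{J}{\tau\alpha}
=\kappa_w\sqrt{\frac{2J}{\alpha}}
=4\kappa_w\sqrt{\frac{n_x+L}{ps^2T}}.\qedhere
\]
\end{proof}

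\subsection{Proof of Corollary~\ref{cor:cl}}\label{app:B2}

\begin{proof}
The closed loop is an open loop with input $\eta_t$ and features
$\psi(x,\eta)=\phi(x,\pi(x)+\eta)$. Appendix~\ref{app:A} needs only two
properties of the features: they are continuous, and each unit combination
has a null zero set. The map $\psi$ is continuous. For each $x$, the zero
set of $v\tp\psi(x,\cdot)$ is a translate of that of $v\tp\phi(x,\cdot)$.
Since $\{v\tp\phi=0\}$ is null by Step 1 of Appendix~\ref{app:A}, Fubini's
theorem shows that $\{v\tp\psi=0\}$ is null. This proves \eqref{eq:sb}, and
Appendix~\ref{app:B1} applies unchanged.
\end{proof}

\section{Proofs for Theorem~\ref{th:sme} and
Corollary~\ref{cor:sme}}\label{app:C}

Put $C=1+4b/s$. Note that $b\ge s$ by \eqref{eq:sb}, and that
$\lfloor T/2\rfloor\ge T/3$ for $T\ge2$.

\subsection{Proof of Theorem~\ref{th:sme}}\label{app:C1}

\begin{proof}
Take an $s/(2b)$-net $\mathcal N$ of $\Sph^{n-1}$ with at most $C^n$
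points. For $v\in\mathcal N$ and $1\le j\le n_x$, define
\[
A_t(v,j)=\big\{|v\tp y_t|\ge s,\ \
\sign(v\tp y_t)\,w_t^j\le\ell-w_{\max}\big\}\in\F_{t+1}.
\]
For $t\ge1$, conditioning first on $\F_t$ and then using \eqref{eq:sb}
gives $\Prob(A_t(v,j)\mid\F_{t-1})\ge p\,q_w(\ell)$. Since
$A_{t-2}(v,j)\in\F_{t-1}$, the probability that $A_t(v,j)$ fails at every
odd $t<T$ is at most $(1-p\,q_w(\ell))^{\lfloor T/2\rfloor}$. By a union
bound, it suffices to show that $\diam(\Theta_T)>\delta$ forces this to
happen for some pair $(v,j)$.

If $\diam(\Theta_T)>\delta$, then some $\theta\in\Theta_T$ has
$\|\theta-\theta_*\|_F>\delta/2$. Some row $j$ of $\theta-\theta_*$
therefore equals $rh\tp$, with $\|h\|_2=1$ and $r>\delta/(2\sqrt{n_x})$.
In particular $rs/2>\ell$. Choose $v\in\mathcal N$ nearest to $h$. On
$A_t(v,j)$ we have $\sign(v\tp y_t)\,h\tp y_t\ge s/2$, and so
\[
\sign(v\tp y_t)\,(x_{t+1}-\theta y_t)^j
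=\sign(v\tp y_t)\,(w_t^j-rh\tp y_t)
\le\ell-w_{\max}-\frac{rs}{2}<-w_{\max}.
\]
As $\theta\in\Theta_T$, this cannot occur for any $t<T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sme}}

\begin{proof}
We have $T\ge3\log5>2$. Apply Theorem~\ref{th:sme} with
$\ell=3H/(c_wpT)\le1/c_w$ and $\delta=4\sqrt{n_x}\,\ell/s$. The failure
probability is at most $n_xC^ne^{-pc_w\ell T/3}=n_xC^ne^{-H}=\epsilon$.
\end{proof}

\subsection{Recovering the Original SME Bound}

Let $1\le m<T$, $\ell=sp\delta/(16\sqrt{n_x})$ and $q=q_w(\ell)$. With the
constants of its Appendix C.1, Theorem 3 of \citet{musavi2024} bounds
$\Prob(\diam(\Theta_T)>\delta)$ by
\[
544\,\frac Tm\,n^{2.5}\log(a_2n)\,a_2^{n}\,e^{-p^2m/8}
+544\,(n_xn)^{2.5}\log(a_4n_xn)\,a_4^{n_xn}\,(1-q)^{\lceil T/m\rceil},
\]
where $a_2=64b^2/(sp)^2$ and $a_4=16b\sqrt{n_x}/(sp)$. Since
$a_2,a_4\ge C\ge5$, this is at least
\[
Q=544\,C^n\big(e^{-p^2m/8}+n_x(1-q)^{\lceil T/m\rceil}\big).
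\]
We check that the probability is at most $Q$.
\begin{itemize}
\item If $m\le12/p$, then $Q>1$.
\item If $m>12/p$ and $q\le\frac12$, then Theorem~\ref{th:sme} suffices,
because
\[
(1-pq)^{\lfloor T/2\rfloor}\le e^{-pqT/3}\le e^{-4qT/m}
\le(1-q)^{\lceil T/m\rceil}.
\]
\item If $q>\frac12$, the two events in Assumption~\ref{as:5} intersect, so
$w_{\max}\le\ell$. We may then run Appendix~\ref{app:C1} with $2w_{\max}$
in place of $\ell$. The condition on $w_t^j$ holds automatically, so no
union over $j$ is needed. The resulting bound is
$C^n(1-p)^{\lfloor T/2\rfloor}\le C^ne^{-pT/3}\le C^ne^{-p^2m/8}\le Q$.
\end{itemize}

\end{document}
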